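\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\setlist[enumerate]{label=(\alph*)}
\allowdisplaybreaks

\title{Restarting and recycling: stronger finite-sample exceedance control for semi-supervised multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RESET framework of Freestone, Noble and Keich lets an arbitrary learner rank hypotheses using side information, with finite-sample control of either the false discovery rate (FDR) or the false discovery exceedance (FDX). Its FDX guarantee has two costs: one early decoy can empty the discovery list, and the decoys used for training are lost to estimation. We address both under the same assumption. RESET-Restart (1) controls the FDX while always reporting a superset of RESET's stepdown list, (2) controls the FDR with the same list at the usual confidence levels, and (3) for all but countably many confidence levels, contains RESET's FDR list at any smaller threshold once that list has logarithmic length. RESET-Recycle returns the training decoys to the estimate, and keeps finite-sample FDX control even under interactive pruning. In a two-group model it can train on all but a vanishing fraction of the decoys at no leading-order cost, which we show is impossible for procedures that are valid conditionally on the training decoys.
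\end{abstract}

\noindent\textbf{Keywords:} multiple hypothesis testing, FDX control, FDR control, competition, side information

\section{Introduction}

When $m$ hypotheses are tested at once, the quality of a list of discoveries is measured by its false discovery proportion (FDP). FDR control asks that $\EE(\mathrm{FDP})\le\alpha$. FDX control asks that $\PP(\mathrm{FDP}>\alpha)\le\gamma$, and so it says more about the list in hand. Under either criterion, side information can help to rank the hypotheses.

Freestone, Noble and Keich \cite{fnk} introduced RESET for this purpose. It hands a random portion of the \emph{decoys}, a set of suspected true nulls, to any learner, and uses the remaining decoys to choose a cutoff. Their Theorems 1 and 2 state that one version of RESET controls the FDR and that another controls the FDX. The second version ends with the stepdown procedure FDP-SD of Luo et al.\ \cite{luo}, which halts at its first failed comparison. As we will see, it can return an empty list most of the time, however large $m$ is.

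In this paper we strengthen the FDX theorem in two ways, keeping its assumption and its freedom in the choice of learner. First, we show that the stepdown can be restarted after a failure without tightening any of its bounds (Theorem~\ref{thm:restart}). No discovery is lost, and the enlarged list satisfies the conclusions of both theorems of \cite{fnk} at once. The construction also answers the question, raised in \cite{luo}, of whether FDP-SD can be improved systematically.

Second, we show that the training decoys need not be discarded (Theorem~\ref{thm:recycle}). The resulting guarantee also covers the interactive pruning of AdaPT and Adaptive Knockoffs, whose combination with FDP-SD is described as problematic in \cite{fnk}. Section~\ref{sec:power} quantifies both gains.

\section{Background}

We first recall the competition framework and RESET, and then discuss related work.

\subsection{Competition-based multiple testing}

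Each hypothesis $i\in[m]$ has a score $W_i$, side information $\mathbf x_i$ and a label $L_i$. It is a \emph{target} if $L_i=1$ and a \emph{decoy} if $L_i=-1$. Discovery lists consist of targets. For $A\subseteq[m]$, let $T(A)$, $V(A)$ and $D(A)$ count the targets, the true null targets and the decoys in $A$. Throughout, $\alpha,\gamma,c_0\in(0,1)$. Our finite-sample results use only the following assumption of \cite{fnk}.

\begin{assumption}\label{ass}
Given $W$, $\mathbf x$, the set $N$ of true nulls and the false null labels, the labels $(L_i)_{i\in N}$ are independent with $\PP(L_i=1)=c_i\le c_0$.
\end{assumption}

Independent null p-values with non-decreasing densities can be converted to labels that satisfy this assumption \cite[Lemma 2]{fnk}, so the p-value setting is included.

Suppose that $n$ hypotheses have been ranked, and let $T_k,V_k,D_k$ be the counts among the top $k$. A cutoff $k$ reports the targets among them. Given a parameter $c$, put $\rho=c/(1-c)$. Selective SeqStep+ (SSS+) \cite{bc} takes the largest $k$ with $\rho(D_k+1)\le\alpha T_k$.

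To describe FDP-SD, let
\[
G(v,d)=G_c(v,d):=\PP\{\mathrm{Bin}(v+d,c)\ge v\}.
\]
This is the probability that i.i.d.\ labels with target probability $c$ produce $v$ targets before $d+1$ decoys. It decreases in $v$ and increases in $d$. Set
\[
p_k(d):=G(\lfloor\alpha(k-d)\rfloor+1,d),\qquad
\delta_k(\gamma):=\max\{0\le d\le k:p_k(d)\le\gamma\},
\]
with $\delta_k(\gamma)=-1$ if there is no such $d$. The bounds $\delta_k:=\delta_k(\gamma)$ are non-decreasing in $k$, and $i_0$ denotes the first $k\ge1$ with $\delta_k\ge0$. Position $k$ \emph{passes} if $D_k\le\delta_k$, and it \emph{fails} otherwise. Let
\[
K_j:=\max\{k\in\{j,\dots,n\}:\text{positions }j,\dots,k\text{ all pass}\},
\]
with $K_j=0$ if the set is empty. The cutoff of FDP-SD is $K_{i_0}$. We treat its coin-flip variant separately, in Proposition~\ref{prop:coin}.

\subsection{RESET}

RESET puts each decoy in a training set $I$ independently with probability $s\in[0,1)$. The members of $J:=[m]\setminus I$ are the \emph{pseudo targets}. A learner that sees $(W,\mathbf x,I)$ ranks them. Then SSS+ (for the FDR) or FDP-SD (for the FDX) is applied to these $n=|J|$ hypotheses with
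\[
c=c_e:=\frac{c_0}{1-s(1-c_0)},\qquad \rho=\rho_e:=\frac{\rho_0}{1-s},\qquad\text{where }\rho_0:=\frac{c_0}{1-c_0}.
\]
We call the two outputs RESET's \emph{FDR list} and RESET's \emph{FDX list}. The defaults $c_0=s=1/2$ give $c_e=2/3$.

\subsection{Related work}

FDP-SD is still used for FDX control in the most recent competition methods \cite{ftmk}. Luo et al.\ \cite[Section 4.2]{luo} showed that it is inadmissible by changing its output on one label vector of length 21, and left a systematic improvement open. Its main alternatives are simultaneous FDP bounds \cite{kr,ebadi,li,meah}, some of which allow interactive orderings. These survive an early decoy, but their lists need not contain that of FDP-SD, which was generally the most powerful method in the comparisons of \cite{ebadi}. Substituting any of them into RESET gives a procedure that is valid conditionally on $I$, and hence subject to the limit in Theorem~\ref{thm:lower}. Optimal FDX control when the two-group model is known is studied in \cite{basu}.

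We build on several known ideas. Spending the unused error budget of a baseline has given uniform improvements for the FDR \cite{lfl,ramdas}. Using a small part of the budget to localize a nuisance parameter goes back to \cite{berger}; see also \cite{zrnic}. Lemma~\ref{lem:critical} is a version of the critical-index argument of \cite{luo}, and our FDR proof uses the leave-one-out device of \cite{bcs}. RESET-Recycle combines the difference estimator of survey sampling \cite{cochran} with the exchangeability that underlies AdaPT and Adaptive Knockoffs \cite{lf,ren}.

\section{Methods}

\subsection{RESET-Restart}

Put $c=c_e$ and $r=\lceil1/\alpha\rceil$. For $v\ge r$ let
\[
b(v,d):=\binom{v+d-r}{d}c^v(1-c)^{d+1},
\]
and define
\[
\sigma(v,d):=\begin{cases}\gamma-G(v,d)&v<i_0+r,\\ \max\{\gamma-G(v,d),\,b(v,d)\}&v\ge i_0+r.\end{cases}
\]
Let $\Delta$ be the minimum of $\gamma$ and of all $\sigma(v,d)$ with $v\ge1$, $d\ge0$, $v+d\le n$ and $G(v,d)\le\gamma$. We will see that FDP-SD leaves at least $\Delta$ of its error probability unused. RESET-Restart spends it as follows.

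\begin{enumerate}
\item Split the decoys and rank the pseudo targets exactly as RESET does.
\item Set $\eta=\Delta/(2n)$ and $\lambda=\log(1/\eta)$. Call position $k$ \emph{safe} if $D_k\le\delta_k(\eta)$. Call it a \emph{restart point} if
\[
(\sqrt{D_k}+2\sqrt\lambda)^2\le\delta_k(\eta).
\]
If $\Delta=0$ there are no positions of either kind.
\item Let $K$ be the largest of $K_{i_0}$, the safe positions, and the cutoffs $K_{\max(i_0,\,j-r)}$ over all restart points $j$. Report the targets among the top $K$.
\end{enumerate}

Every restart point is safe, and every safe position passes. Each restarted stepdown uses the original bounds $\delta_k$, at the full level $\gamma$. The gap between the two thresholds in Step (b) makes this possible: a position with a non-negligible chance of being a restart point is almost certain to be safe. As a result, only one nonrandom starting position needs to be paid for.

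\subsection{RESET-Restart controls the FDR and the FDX}

Following \cite{fnk}, a \emph{template} with parameter $c$ is a distribution under which the true null labels are i.i.d.\ with target probability $c$ and all other labels are fixed.

It suffices to work with templates. Under Assumption~\ref{ass}, we may generate a true null label by fixing it at $-1$ with probability $1-c_i/c_0$, and otherwise drawing it with target probability $c_0$. Condition on which labels were fixed, and regard those hypotheses as false nulls. This changes no $V(A)$, and it leaves a template with parameter $c_0$. Now condition also on $I$ and on the learner's random seed. The ranking is then fixed, and by independence and Bayes' rule the labels in $J$ form a template with parameter $c_e$. The next two lemmas concern this ranked template.

Call position $k$ \emph{bad} if $V_k>\alpha T_k$, that is, if $V_k\ge\lfloor\alpha T_k\rfloor+1$. In a template, $T_k-V_k$ and $V_k+D_k$ are constants. Hence whether $k$ is bad depends only on $D_k$, and a bad position stays bad when $D_k$ decreases.

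\begin{lemma}\label{lem:slack}
Fix a position $k$.
\begin{enumerate}
\item If $x$ is a possible value of $D_k$ at which $k$ is bad, then $\PP(D_k\le x)\le p_k(x)$. In particular, $\PP(k\text{ is safe and bad})\le\eta$.
\item Let $E_k$ be the event that $k$ is bad and passes, and that $k-r$ passes or is less than $i_0$. Then $\PP(E_k)\le\gamma-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the number of fixed decoys in the top $k$. When $D_k=x$ there are $d=x-F$ null decoys and some number $v\ge\lfloor\alpha(k-x)\rfloor+1$ of null targets. Thus
\begin{equation}\label{eq:basic}
\PP(D_k\le x)=G(v,d)\le G(v,d+F)\le p_k(x).
\end{equation}
Taking the largest possible $x$ at which $k$ is safe and bad completes (a).

For (b), take the largest possible $x$ at which $k$ is bad and passes. If there is none, then $\PP(E_k)=0$. Otherwise \eqref{eq:basic} gives $\PP(E_k)\le G(v,d)\le G(v,d+F)\le\gamma$. It remains to show that $\PP(E_k)\le\gamma-b(v,d)$ when $v\ge i_0+r$. Both of the differences
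\begin{align*}
G(v,d+1)-G(v,d)&=\binom{v+d}{d+1}c^v(1-c)^{d+1},\\
G(v-1,d)-G(v,d)&=\binom{v+d-1}{d}c^{v-1}(1-c)^{d+1}
\end{align*}
are at least $b(v,d)$. So we are done if $F\ge1$ or if $G(v-1,d)\le\gamma$.

Suppose then that $F=0$ and $G(v-1,d)>\gamma$. Consider the event that $D_k=d$ and that positions $k-r+1,\dots,k$ are all targets. If $r'\le r$ of those positions are true nulls, this event has probability $\binom{v+d-r'}{d}c^v(1-c)^d\ge b(v,d)$. On it, $D_{k-r}=d$ and $\lfloor\alpha T_{k-r}\rfloor+1\le v-1$, so position $k-r\ge i_0$ fails. The event therefore lies in $\{D_k\le x\}\setminus E_k$, and $\PP(E_k)\le G(v,d)-b(v,d)$.
\end{proof}

\begin{lemma}\label{lem:critical}
Fix $j$, and suppose that $K_j$ is bad with positive probability. There is a nonrandom $\kappa\ge j$ such that, whenever $K_j$ is bad, $\kappa\le K_j$ and $\kappa$ is bad.
\end{lemma}

\begin{proof}
Call $k$ a \emph{bad end} if it is bad and passes, and either $k=n$ or $k+1$ fails. Let $\kappa$ be the least $k\ge j$ that is a bad end with positive probability. A bad $K_j$ is a bad end, so $K_j\ge\kappa$ and $\kappa$ passes. If $\kappa=n$ we are done. Otherwise, when $\kappa$ is a bad end,
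\[
D_\kappa\le\delta_\kappa\le\delta_{\kappa+1}<D_{\kappa+1}\le D_\kappa+1,
\]
which forces $D_\kappa=\delta_\kappa$. So $\kappa$ is bad at this value of $D_\kappa$, and hence whenever it passes.
\end{proof}

Call $\gamma$ \emph{regular} if $\gamma\ne G(v,d)$ for all $v<i_0+r$ and $d\ge0$. All but countably many $\gamma$ are regular. For the default $c_e=2/3$ every terminating decimal is regular, because the denominator of each $G(v,d)$ is a power of $3$. We can now state our main theorem.

\begin{theorem}\label{thm:restart}
Under Assumption~\ref{ass}, the following hold for every learner.
\begin{enumerate}
\item RESET-Restart controls the FDX at threshold $\alpha$ with confidence $1-\gamma$, and its list always contains RESET's FDX list.
\item If $\gamma<c_e/e$, or if $\gamma<1/e$ and $\rho_e$ is an integer, the same list controls the FDR at $\alpha$.
\item If $\gamma$ is regular, then $\lambda\le\frac32\log m+C$, where $C$ depends only on $(\alpha,\gamma,c_e)$. For every $\alpha'<\alpha$, the list contains RESET's FDR list at threshold $\alpha'$ whenever the latter has at least
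\[
\frac{\lambda}{(1-c_e)(\sqrt\alpha-\sqrt{\alpha'})^2}
\]
discoveries.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:restart}. The two containments hold for every dataset and every realization of the split. With the defaults, (b) covers all $\gamma\le0.36$. Taking $s=0$ gives a uniform improvement of FDP-SD itself.

The algorithm displayed in \cite{fnk} is a coin-flip variant of FDP-SD, which rounds the bounds up at random. By \emph{coin-flip bounds} we mean random integers $\bar\delta_k\in\{\delta_k,\delta_k+1\}$ for $k\ge i_0$ that are independent of the labels, non-decreasing in $k$, and satisfy $\bar\delta_k\le k$ and $\EE\,p_k(\bar\delta_k)\le\gamma$. Such rounding draws on the same unused probability as we do, but very little of it has to be held back.

\begin{proposition}\label{prop:coin}
Fix $q\in(0,1)$. Replace $\eta$ by $q\eta$ in RESET-Restart and, with probability $1-q$, define passing by coin-flip bounds. Under Assumption~\ref{ass} this procedure controls the FDX. For every dataset, its list contains the coin-flip stepdown list with probability at least $1-q$.
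\end{proposition}

Taking $q=1/m$ adds only $\log m$ to $\lambda$.

\subsection{RESET-Recycle}

The training decoys cannot estimate the errors in a list that was fitted to them. They can, however, estimate the errors in a rough guess at that list, made before they were revealed. The remaining decoys are then needed only for the difference between the guess and the final list. Fix $0\le s_0\le s<1$ and $\zeta\in(0,\gamma)$, with default $\zeta=\gamma/(m+1)$.

\begin{enumerate}
\item Give each decoy an independent uniform variable $\xi_i$. The decoys with $\xi_i\le s_0$ form the \emph{pilot} set $I_0$, and those with $\xi_i\le s$ form the training set $I$.
\item From $(W,\mathbf x,I_0)$ choose any guess $P\subseteq[m]\setminus I_0$, and write $P'=P\cap J$.
\item From $(W,\mathbf x,I_0,I)$ rank the pseudo targets, and let $A_k$ be the top $k$. More generally, build $J=A_n\supset\dots\supset A_0=\emptyset$ by removing one hypothesis at a time. Each removal may also use the labels already removed and the numbers of targets and decoys that remain.
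\item Put $\rho_1=\rho_0/(1-s_0)$, $c_1=\rho_1/(1+\rho_1)$, $\lambda'=\log\{(m+1)/\zeta\}$ and
\[
u(d):=\max\{v-\rho_1d':\ v\ge0,\ 0\le d'\le d,\ G_{c_1}(v,d')>\gamma-\zeta\}.
\]
For $A\subseteq J$ define
\begin{align*}
B(A):={}&\rho_1D(P)+u(D(P))+\rho_e\{D(A)-D(P')\}\\
&+(1+\rho_e)\Big\{\sqrt{12\lambda'D(A\triangle P')}+\lambda'\Big\}.
\end{align*}
\item Report the targets in the largest $A_k$ with $B(A_k)\le\alpha T(A_k)$, or nothing if there is none.
\end{enumerate}

The count $D(P)$ includes the training decoys in $P$.

\subsection{RESET-Recycle controls the FDX}

\begin{theorem}\label{thm:recycle}
Under Assumption~\ref{ass}, for every guess, learner and pruning rule,
\[
\PP\{V(A_k)\le B(A_k)\text{ for all }k\}\ge1-\gamma.
\]
Hence RESET-Recycle controls the FDX, even when $\alpha$ is chosen after seeing the data.
\end{theorem}

The proof is in Section~\ref{app:recycle}. A poor guess affects only the power.

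\section{Power}\label{sec:power}

We compare the procedures in a two-group model with nonrandom $(W,\mathbf x)$. Index the hypotheses in their ideal order, which the learner need not know, and put $t_i=i/m$. Independently over $i$, hypothesis $i$ is a true null with probability $\pi(t_i)$, where $\pi:[0,1]\to[0,1]$ is continuous and strictly increasing. A true null is a target with probability $c_0$. A false null is always a target, as in the spectrum identification model of \cite{luo}. Define
\[
f:=1-(1-c_0)\pi,\qquad \ell:=c_0\pi/f,\qquad \Psi(t):=\int_0^t(\ell-\alpha)f.
\]
Thus $f$ is the probability of being a target, and $\ell$ is the local FDR of a target. Assume that $\ell(0)<\alpha$ and $\Psi(1)>0$. The strictly convex function $\Psi$ then has a unique zero $t^*\in(0,1)$, and $\ell^*:=\ell(t^*)>\alpha$. Fix $\gamma\le1/2$, let $Z$ be standard normal, and put
\[
\tau:=\int_0^{t^*}f,\qquad z:=\Phi^{-1}(1-\gamma),\qquad \omega(c):=\sqrt{\frac{\alpha\tau}{1-c}}.
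\]

\subsection{The cost of stopping early}

Suppose that $\gamma<c_e$. Then $i_0\ge2$, and $\delta_{i_0}=0$ because $p_{i_0}(1)\ge p_{i_0-1}(0)>\gamma$. Given $I$, the pseudo targets are independently decoys with odds $\ell(t_i)/\rho_e$. Hence, for every learner and every $m$,
\[
\PP(\text{RESET's FDX list is empty})\ge1-\{1+\ell(0)/\rho_e\}^{-i_0}.
\]
With the defaults, $\alpha=0.01$ and $\gamma=0.1$, we have $i_0=500$. If $\ell(0)=\alpha/2$, the list is empty more than $71\%$ of the time. In contrast, under the conditions of Theorem~\ref{thm:power} both new procedures make $(\tau+o_P(1))m$ discoveries.

\subsection{The cost of the decoy split}

Let $T^*$ be the largest $j$ for which the first $j$ targets in the ideal order have $\mathrm{FDP}\le\alpha$. This benchmark uses knowledge of the true nulls. For a list $R$, let $R^\circ$ be the first $|R|$ targets in the ideal order, and put
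\[
U(R):=\alpha|R|-V(R),\qquad \Lambda(R):=\sum_{i\in R}\ell(t_i)-\sum_{i\in R^\circ}\ell(t_i)\ge0.
\]
Call $R$ \emph{consistent} if it differs in $o_P(m)$ elements from the set of targets with $t_i\le t^*$. We show in Section~\ref{app:decomp} that a consistent list satisfies
\begin{equation}\label{eq:decomp}
\{\ell^*-\alpha+o_P(1)\}(T^*-|R|)=U(R)+\Lambda(R)+o_P(\sqrt m).
\end{equation}
Discoveries are therefore lost in two ways: through an imperfect ranking, $\Lambda$, and through the unused allowance of false discoveries, $U$. More training decoys are meant to reduce $\Lambda$. The next theorem describes their effect on $U$.

Call a ranking \emph{$\epsilon_m$-accurate} if, with probability tending to one, no pseudo target $i$ is ranked ahead of a pseudo target $j$ with $t_j<t_i-\epsilon_m$.

\begin{theorem}\label{thm:power}
Suppose that the ranking is $\epsilon_m$-accurate.
\begin{enumerate}
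\item If $s$ is fixed, $\gamma$ is regular and $\epsilon_m\to0$, then the list of RESET-Restart is consistent and $U(R)/\sqrt m\Rightarrow\omega(c_e)(z+Z)$.
\item Let $s$ vary with $m$, let $s_0\to0$, and let $m^{-1/3}\le\epsilon_m=o\{(1-s)/\log m\}$. Suppose that, with probability tending to one, $P$ differs from $\{i\notin I_0:t_i\le t^*\}$ in at most $\epsilon_mm$ elements. Then the list of RESET-Recycle with the default $\zeta$ is consistent, and $U(R)/\sqrt m\Rightarrow\omega(c_0)(z+Z)$.
\end{enumerate}
If also $\pi$ is Lipschitz and the ranking is $o(m^{-1/4})$-accurate, then in each case $(\ell^*-\alpha)(T^*-|R|)/\sqrt m$ has the same limit as $U(R)/\sqrt m$.
\end{theorem}

The limit in (b) does not depend on $s$, which may tend to one. The ratio $\omega(c_e)/\omega(c_0)$ is $\sqrt{3/2}$ for the defaults, and it diverges as $s\to1$. For fixed $s$, any polynomial rate of accuracy suffices for the guess. For example, if the $t_i$ are observed and $s_0=m^{-1/4}$, then counting pilot decoys estimates $\int_0^t\pi$ uniformly, and hence $t^*$, to within $O_P(m^{-3/8})$.

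Finally, neither constant can be improved in its class. Call a procedure \emph{conditionally valid} if $\PP(\mathrm{FDP}>\alpha\mid I)\le\gamma$ whenever Assumption~\ref{ass} holds. This class contains RESET with any valid final step applied to the pseudo targets. For $s=0$ it contains every procedure that controls the FDX under Assumption~\ref{ass}, including randomized ones.

\begin{theorem}\label{thm:lower}
Fix $s\in[0,1)$ and $y>0$. Every conditionally valid procedure, even one that knows $\pi$ and the ideal order, satisfies
\[
\limsup_{m\to\infty}\PP\{(\ell^*-\alpha)(T^*-|R|)\le y\sqrt m\}\le\PP\{\omega(c_e)(z+Z)\le y\}.
\]
\end{theorem}

Under the final condition of Theorem~\ref{thm:power}, RESET-Restart attains this bound for the given $s$, and RESET-Recycle attains the bound for $s=0$.

\section{Discussion}

RESET-Restart can replace RESET's FDX step without losing a discovery, and it needs no further training or tuning. RESET-Recycle removes the leading cost of the split, but it does not dominate RESET, because the last term of $B$ can outweigh the gain on small datasets.

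We have not optimized the finite-sample constants or evaluated the procedures empirically, and the strict gains that we prove concern long discovery lists. At an irregular $\gamma$ we may have $\Delta=0$, in which case RESET-Restart coincides with RESET. We also do not enlarge RESET's FDR list. Natural next steps are to calibrate the restart thresholds numerically, and to replace the single guess $P$ by a sequence of increasingly well trained guesses.

\appendix
\section{Proofs}

\subsection{Tail bounds}

We use Chernoff's bound in the square-root form associated with Okamoto \cite{okamoto}.

\begin{lemma}\label{lem:tail}
Let $\lambda>0$.
\begin{enumerate}
\item If $X$ is a sum of independent Bernoulli variables and $\EE X=\mu$, then each of $\pm(\sqrt X-\sqrt\mu)$ is at least $\sqrt\lambda$ with probability at most $e^{-\lambda}$.
\item If $V\sim\mathrm{Bin}(\nu,c)$ and $D=\nu-V$, the same holds for $\pm(\sqrt{(1-c)V}-\sqrt{cD})$. Moreover, if $(1-c)v\ge cd$ then
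\begin{equation}\label{eq:G}
G(v,d)\le\exp\Big\{-\big(\sqrt{(1-c)v}-\sqrt{cd}\big)^2\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the Chernoff exponent for either tail at $x$ is at least $x\log(x/\mu)-x+\mu$. This is at least $(\sqrt x-\sqrt\mu)^2$, because $\log(x/\mu)\ge2(1-\sqrt{\mu/x})$. In (b), the exponent at $V=\nu p$ is $\nu\,\mathrm{KL}(p\|c)$. With $\beta=\sqrt{pc}+\sqrt{(1-p)(1-c)}$, Jensen's inequality gives
\[
\mathrm{KL}(p\|c)\ge-2\log\beta\ge1-\beta^2=\big(\sqrt{p(1-c)}-\sqrt{(1-p)c}\big)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

Fix a ranked template with parameter $c=c_e$.

\medskip\noindent\emph{Part (a).} The containment holds because $K\ge K_{i_0}$. Call position $j$ \emph{plausible} if it is a restart point with probability greater than $\eta$. This is a nonrandom property.

Let $j$ be plausible and let $\mu=\EE D_j$. The lower tail in Lemma~\ref{lem:tail}(a) forces $\sqrt\mu-\sqrt\lambda<\sqrt{\delta_j(\eta)}-2\sqrt\lambda$. Hence $\sqrt\mu+\sqrt\lambda<\sqrt{\delta_j(\eta)}$, and the upper tail gives
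\begin{equation}\label{eq:dichotomy}
\PP(j\text{ is not safe})\le\eta.
\end{equation}

Let $j^*$ be the largest plausible position, or $j^*=i_0$ if there is none. In either case $j^*\ge i_0$. Let $\mathcal B$ be the event that at least one of the following occurs:
\begin{enumerate}[label=(\roman*)]
\item some position is safe and bad;
\item some position that is not plausible is a restart point;
\item some plausible position is not safe.
\end{enumerate}
By Lemma~\ref{lem:slack}(a), (i) has probability at most $n\eta$. By the definition of plausibility and \eqref{eq:dichotomy}, (ii) and (iii) together have probability at most $n\eta$. Thus $\PP(\mathcal B)\le\Delta$.

Suppose that $K$ is bad and that $\mathcal B$ does not occur. Since (i) is excluded, $K$ is not safe, so $K=K_a$ for one of the starting positions $a$ in Step (c). Since (ii) is excluded, $a\le\max(i_0,j^*-r)$. Since (iii) is excluded and $K\ge i_0$, we have $K\ge j^*$. It follows that every position from $\max(i_0,j^*-r)$ to $K$ passes, and that $K=K_{j^*}$.

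Let $\kappa$ be the nonrandom position that Lemma~\ref{lem:critical} assigns to $j^*$. Then $\kappa$ is bad and $j^*\le\kappa\le K$, so $E_\kappa$ occurs. By Lemma~\ref{lem:slack}(b),
\[
\PP(K\text{ is bad})\le\PP(\mathcal B)+\PP(E_\kappa)\le\Delta+(\gamma-\Delta)=\gamma.
\]

\medskip\noindent\emph{Part (b).} We first show that every passing position satisfies
\begin{equation}\label{eq:sss}
\rho(D_k+1)\le\alpha T_k.
\end{equation}
Gr\"unbaum's inequality states that a real random variable with a log-concave density lies below its mean with probability at least $1/e$ \cite{lv}. For $v\ge1$ we have $G(v,d)=\PP\{\mathrm{Beta}(v,d+1)\le c\}$, and $G(0,d)=1$. Therefore $G(v,d)<1/e$ implies $v>\rho(d+1)$.

Let $k$ pass, and put $v=\lfloor\alpha T_k\rfloor+1$ and $d=D_k$. If $\gamma<1/e$ and $\rho$ is an integer, then $v-1\ge\rho(d+1)$. If $\gamma<c/e$, then $G(v-1,d)\le G(v,d)/c<1/e$, so $v-1>\rho(d+1)$. This proves \eqref{eq:sss}.

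For a decoy position $i$, let $K^i$ be the cutoff obtained after changing $L_i$ to $+1$. In the following display all counts refer to the unchanged labels. A positive cutoff passes, so \eqref{eq:sss} and a change of the $i$th label give
\[
\mathrm{FDR}\le\frac\alpha\rho\sum_{i\in N}\EE\frac{1\{L_i=1,\,i\le K\}}{D_K+1}
=\alpha\,\EE\sum_{i\in N:\ L_i=-1,\ i\le K^i}\frac1{D_{K^i}}.
\]
Let $i^*$ be the last decoy position $i$ with $i\le K^i$; if there is none, the sum is empty. Passing, being safe and being a restart point are all upper bounds on $D_k$, so $K$ is a non-increasing function of $(D_1,\dots,D_n)$. For a decoy position $i\le i^*$, changing $L_i$ lowers every $D_k$ at least as much as changing $L_{i^*}$ does. Hence $K^i\ge K^{i^*}\ge i^*$. The last sum thus has at most $D_{i^*}$ terms, each at most $1/D_{i^*}$, and $\mathrm{FDR}\le\alpha$.

\medskip\noindent\emph{Part (c).} If $G(v,d)\le\gamma/2$, then $\sigma(v,d)\ge\gamma/2$. If $\gamma/2<G(v,d)\le\gamma$ and $\nu=v+d$ is large, the central limit theorem gives $v=c\nu+O(\sqrt\nu)$, uniformly over such pairs. Then $v\ge i_0+r$, the ratio $\binom{\nu-r}{d}/\binom\nu d$ tends to $c^r$, and the de Moivre--Laplace local limit theorem shows that $b(v,d)\sqrt\nu$ is bounded away from zero. Each of the finitely many remaining pairs has $\sigma(v,d)>0$, by regularity or because $b(v,d)>0$. So $\Delta\ge a/\sqrt n$ for some $a=a(\alpha,\gamma,c)>0$, which gives the bound on $\lambda$.

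At a positive SSS+ cutoff $k$ for threshold $\alpha'$ we have $cD_k\le(1-c)\alpha'T_k$. By \eqref{eq:G},
\[
p_k(D_k)\le\exp\{-(1-c)(\sqrt\alpha-\sqrt{\alpha'})^2T_k\}.
\]
Under the stated condition this is at most $\eta$. Then $k$ is safe, and $K\ge k$. \qed

\subsection{Proof of Proposition~\ref{prop:coin}}

The containment is immediate. In the proof of Theorem~\ref{thm:restart}(a), the event $\mathcal B$ now has probability at most $q\Delta$. Outside it, a bad $K$ still equals $K_{j^*}$, for either kind of bounds. It therefore suffices to show that $\PP(K_j\text{ is bad})\le\gamma$ for coin-flip bounds and any fixed $j\ge i_0$. The total error probability is then at most $q\Delta+q(\gamma-\Delta)+(1-q)\gamma=\gamma$.

Define $\kappa$ as in the proof of Lemma~\ref{lem:critical}, now with probabilities taken over the coins as well, and write $\delta=\delta_\kappa$. If $K_j$ is bad, then $K_j\ge\kappa$ and $\kappa$ passes. If $\delta+1$ is a possible value of $D_\kappa$ at which $\kappa$ is bad, then Lemma~\ref{lem:slack}(a) gives $\PP(\kappa\text{ passes})\le\EE\,p_\kappa(\bar\delta_\kappa)\le\gamma$. Assume from now on that it is not.

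If $\kappa=n$, an error requires that $\kappa$ is bad and $D_\kappa\le\delta$. This has probability at most $\gamma$, again by Lemma~\ref{lem:slack}(a).

If $\kappa<n$, a bad end at $\kappa$ forces $D_\kappa=\bar\delta_\kappa=\bar\delta_{\kappa+1}=\delta$ and $L_{\kappa+1}=-1$. So $\kappa$ is bad at the value $\delta$, we have $\delta_{\kappa+1}=\delta$, and $\PP(L_{\kappa+1}=1)\le c$. An error therefore requires
\[
D_\kappa\le\delta,\qquad\text{or}\qquad D_\kappa=\bar\delta_\kappa=\delta+1\ \text{ and }\ L_{\kappa+1}=1.
\]
Let $v$ and $d\le\delta$ count the null targets and null decoys when $D_\kappa=\delta$. Given $\bar\delta_\kappa=\delta$, the displayed event has probability $G(v,d)\le p_\kappa(\delta)$. Given $\bar\delta_\kappa=\delta+1$, its probability is at most
\[
G(v,d)+c\,\PP(V_\kappa=v-1)=G(v,d+1)\le p_\kappa(\delta+1).
\]
Averaging over $\bar\delta_\kappa$ completes the proof. \qed

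\subsection{Proof of Theorem~\ref{thm:recycle}}\label{app:recycle}

Fix a template with parameter $c_0$ and the random seeds of the learners. Write $D=D^0+D^F$ for the split into null decoys and fixed decoys. For $A=A_k$, put $A^+=A\setminus P$ and $A^-=P'\setminus A$. We use twice that $\sqrt a\ge\sqrt b-\sqrt{\lambda'}$ implies $a\ge b-2\sqrt{\lambda'b}$.

First condition on $I_0$. Then $P$ is fixed and its null labels are i.i.d.\ with parameter $c_1$. So $G_{c_1}(V(P),D^0(P))$ is a valid binomial p-value, and except with probability $\gamma-\zeta$,
\begin{equation}\label{eq:r1}
V(P)\le\rho_1D^0(P)+u(D(P)).
\end{equation}
Also, $D^F(P')$ is binomial with $D^F(P)$ trials and success probability $(1-s)/(1-s_0)=\rho_1/\rho_e$. Since $D^F(A^-)\le D^F(P')$, Lemma~\ref{lem:tail}(a) shows that, except with probability $e^{-\lambda'}$, for all $k$,
\begin{equation}\label{eq:r2}
\rho_1D^F(P)\ge\rho_eD^F(A^-)-2\rho_e\sqrt{\lambda'D^F(A^-)}.
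\end{equation}

Next condition on $(I_0,I)$, so that the null labels in $J$ are i.i.d.\ with parameter $c_e$. List those inside $P$, and separately those outside $P$, in their order of removal. These two sequences determine the original labels. Indeed, they determine the number of targets in $J$, hence the first hypothesis removed, hence its label, and so on. The map from labels to pairs of sequences is thus a bijection that preserves the number of targets. Consequently the two sequences are also i.i.d.\ with parameter $c_e$.

The null labels in $A^-$ form an initial segment of the first sequence, and those in $A^+$ form a final segment of the second. There are at most $m$ nonempty segments of these kinds. By Lemma~\ref{lem:tail}(b), except with probability $me^{-\lambda'}$, for all $k$,
\begin{align}
V(A^+)&\le\rho_eD(A^+)+(1+\rho_e)\big\{2\sqrt{\lambda'D(A^+)}+\lambda'\big\},\label{eq:r3}\\
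V(A^-)&\ge\rho_eD^0(A^-)-2(1+\rho_e)\sqrt{\lambda'D^0(A^-)}.\label{eq:r4}
\end{align}

Substitute \eqref{eq:r1}--\eqref{eq:r4} into $V(A)=V(P)+V(A^+)-V(A^-)$, using $D^0(P)=D(P)-D^F(P)$. We have $D(A^+)-D(A^-)=D(A)-D(P')$, and by Cauchy--Schwarz,
\[
\sqrt{D(A^+)}+\sqrt{D^0(A^-)}+\sqrt{D^F(A^-)}\le\sqrt{3D(A\triangle P')}.
\]
This gives $V(A)\le B(A)$. The exceptional probabilities sum to $\gamma-\zeta+(m+1)e^{-\lambda'}=\gamma$. \qed

\subsection{Proof of Equation~\eqref{eq:decomp}}\label{app:decomp}

Given the labels and the procedure's randomization, the targets are independently null with probabilities $\ell(t_i)$. Let $X(j)$ be the number of nulls among the first $j$ targets in the ideal order, minus $\alpha j$. By the law of large numbers, uniformly in $t$, the targets with $t_i\le t$ number $m\int_0^tf+o_P(m)$, and the corresponding value of $X$ is $m\Psi(t)+o_P(m)$. Thus $T^*/m\to\tau$ in probability, and $-1<X(T^*)\le0$ with probability tending to one.

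Apply Kolmogorov's maximal inequality to the centered increments of $X$ in a window of width $o(m)$ around $\tau m$. For every random $j=\tau m+o_P(m)$ this gives
\begin{equation}\label{eq:linear}
X(j)=\{\ell^*-\alpha+o_P(1)\}(j-T^*)+o_P(\sqrt m).
\end{equation}
Moreover, $V(R)-V(R^\circ)$ has conditional mean $\Lambda(R)$ and conditional variance at most $|R\triangle R^\circ|$, which is $o_P(m)$ for a consistent list. Hence $-U(R)=X(|R|)+\Lambda(R)+o_P(\sqrt m)$, and \eqref{eq:decomp} follows from \eqref{eq:linear}. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Write $\epsilon=\epsilon_m$, and let $A_k$ be the top $k$ pseudo targets. All statements below hold with probability tending to one. Say that $k$ \emph{corresponds} to $t\in[0,1]$ if
\[
\{i\in J:t_i<t-\epsilon\}\subseteq A_k\subseteq\{i:t_i\le t\}.
\]
By accuracy, every $k$ corresponds to some $t$, and every $t$ to some $k$. By Kolmogorov's inequality, uniformly over corresponding pairs,
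\begin{equation}\label{eq:lln}
|V(A_k)-\alpha T(A_k)-m\Psi(t)|\le\epsilon m+O_P(\sqrt m).
\end{equation}
The same bound holds for $|T(A_k)-m\int_0^tf|$. For $A\subseteq J$, put $M(A)=\rho_eD(A)-V(A)$.

\medskip\noindent\emph{Part (a).} Given $I$ and the ranking, $M(A_k)$ has independent, bounded, centered increments. So $\max_k|M(A_k)|=O_P(\sqrt m)$, and uniformly over corresponding pairs,
\begin{equation}\label{eq:Y}
Y_k:=\alpha T_k-\rho_eD_k=-m\Psi(t)+o_P(m).
\end{equation}
Choose $t'<t^*$ with $\ell(t')>\alpha$, and a position $j$ that corresponds to $t'$. Then $Y_j$ and $D_j$ are positive and of order $m$. Since $\lambda=O(\log m)$, the number $d=\lceil(\sqrt{D_j}+2\sqrt\lambda)^2\rceil$ equals $D_j+o(m)$. By \eqref{eq:G}, $p_j(d)$ is exponentially small in $m$, and so it is below $\eta$. Thus $j$ is a restart point.

The number of targets before the $(d+1)$th decoy in an i.i.d.\ sequence is a sum of $d+1$ geometric variables with mean $\rho_e$ and variance $\rho_e(1+\rho_e)$. By the central limit theorem, uniformly over $k\ge j-r$,
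\begin{equation}\label{eq:clt}
p_k(D_k)=1-\Phi\Big(Y_k\big/\sqrt{\rho_e(1+\rho_e)D_k}\Big)+o(1).
\end{equation}
Hence positions $j-r,\dots,j$ pass and position $n$ fails, so $K':=K_{j-r}$ satisfies $j\le K'<n$. Since $K'$ passes and $K'+1$ fails, \eqref{eq:clt} gives $Y_{K'}=(z+o_P(1))\sqrt{\rho_e(1+\rho_e)D_{K'}}$. By \eqref{eq:Y}, $K'$ corresponds to $t^*+o_P(1)$. Thus $\rho_eD_{K'}/m\to\alpha\tau$ in probability, and
\[
Y_{K'}=z\,\omega(c_e)\sqrt m+o_P(\sqrt m).
\]

After position $j$ the increments of $Y$ are conditionally independent and bounded, with means below a negative constant. Hoeffding's inequality and a union bound give $\max_{j\le k\le k'}(Y_{k'}-Y_k)=O_P(\log m)$. So $\max_{k>K'}Y_k\le O_P(\sqrt m)$. By \eqref{eq:clt} and $\eta\to0$, no position after $K'$ is safe. Therefore $K=K'$, and the list is consistent.

Let $k^*$ correspond to $t^*$. It is fixed given $I$ and the ranking, and $K-k^*=o_P(m)$. Kolmogorov's inequality gives $M(A_K)=M(A_{k^*})+o_P(\sqrt m)$. The conditional variance of $M(A_{k^*})$ is the conditional mean of $V(A_{k^*})/(1-c_e)$, which is $(\omega(c_e)^2+o_P(1))m$. The claim now follows from Lindeberg's theorem and $U(R)=Y_K+M(A_K)$.

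\medskip\noindent\emph{Part (b).} The assumptions give $\rho_e\lambda'\epsilon\to0$, $\rho_e\lambda'=o(m^{1/3})$ and $\sqrt{m/\epsilon}\le\epsilon m$. Put
\[
\Xi:=u(D(P))+\rho_1D(P)-V(P).
\]
The guess $P$ contains $(\alpha\tau/c_0+o_P(1))m$ nulls. Given $(N,I_0)$ and $P$, their labels are i.i.d.\ with parameter $c_1\to c_0$, and each contributes mean $0$ and variance $\rho_1$ to $\rho_1D(P)-V(P)$. The Berry--Esseen theorem for geometric sums gives $u(d)=(z+o(1))\sqrt{\rho_0(1+\rho_0)d}$ as $d,m\to\infty$. Hence $\Xi/\sqrt m\Rightarrow\omega(c_0)(z+Z)$.

All decoys are null in this model. Applying both tails of Lemma~\ref{lem:tail}(b) to the segments of Section~\ref{app:recycle} therefore bounds $|M(A^+)|$ and $|M(A^-)|$, except with probability $2\zeta\to0$. It follows that, uniformly in $k$,
\begin{equation}\label{eq:BV}
B(A_k)-V(A_k)=\Xi+O\Big(\rho_e\sqrt{\lambda'D(A_k\triangle P')}+\rho_e\lambda'\Big).
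\end{equation}
Since $D(J)=O_P(m/\rho_e)$, the right side is $O_P(\sqrt{\rho_e\lambda'm})=o_P(\epsilon m)$. By \eqref{eq:lln}, $B(A_k)-\alpha T(A_k)$ is then within $2\epsilon m$ of $m\Psi(t)$. As $\Psi$ is convex and $\Psi'(t^*)>0$, there is a constant $C$ such that the selected set $A_K$ satisfies
\[
\{i\in J:t_i\le t^*-C\epsilon\}\subseteq A_K\subseteq\{i:t_i\le t^*+C\epsilon\}.
\]
This proves consistency. It also shows that $A_K\triangle P'$ lies in a set of size $O(\epsilon m)$ that is determined by $I_0$ and $P$. Each non-pilot decoy in that set belongs to $J$ with conditional probability $\rho_1/\rho_e$. So $D(A_K\triangle P')=O_P(\epsilon m/\rho_e)$, and at $k=K$ the remainder in \eqref{eq:BV} is $o_P(\sqrt m)$.

One step in $k$ changes $B(A_k)-\alpha T(A_k)$ by $O(\rho_e\sqrt{\lambda'})=o(\sqrt m)$. By the maximality of $K$, $\alpha T(A_K)=B(A_K)+o(\sqrt m)$. Hence $U(R)=\Xi+o_P(\sqrt m)$.

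\medskip\noindent\emph{The final claim.} If the ranking is $\epsilon'$-accurate, the $t_i$ with $i\in R\triangle R^\circ$ lie in an interval of length $\epsilon'$. For Lipschitz $\pi$ this gives $\Lambda(R)=O(m\epsilon'^2+\epsilon')$, which is $o(\sqrt m)$ when $\epsilon'=o(m^{-1/4})$. Now apply \eqref{eq:decomp}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $x>y$ and put $h=c_0x/(\alpha\tau\sqrt m)$. Leaving the data unchanged, enlarge $N$ to a set $N'$ by adding each false null with $t_i\le t^*$ independently with probability $h\pi(t_i)/(1-\pi(t_i))$. Since $c_0\int_0^{t^*}\pi=\alpha\tau$, this adds $(x+o_P(1))\sqrt m$ targets. Let
\[
\mathcal E:=\{(\ell^*-\alpha)(T^*-|R|)\le y\sqrt m\},\qquad \mathcal E':=\{|R\cap N'|>\alpha|R|\}.
\]

We first show that $\PP(\mathcal E\setminus\mathcal E')\to0$. On $\mathcal E$, Equation~\eqref{eq:linear} and the fact that $X(j)>0$ for $j>T^*$ give $X(|R|)\ge-(y+o_P(1))\sqrt m$. On $\mathcal E$ the list $R^\circ$ also contains all but $o_P(\sqrt m)$ of the added targets. Hence, on $\mathcal E$,
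\[
|R^\circ\cap N'|-\alpha|R|\ge(x-y-o_P(1))\sqrt m.
\]
To pass from $R^\circ$ to $R$, note that given the labels and $R$, the targets belong to $N'$ independently with probabilities $\ell(t_i)+O(m^{-1/2})$. With $w=|R\triangle R^\circ|$, we get
\[
|R\cap N'|-|R^\circ\cap N'|=\Lambda(R)+O(w/\sqrt m)+O_P(\sqrt w).
\]
Fix $\theta\in(0,1)$. If $w\le\theta m$, the error terms are $\sqrt\theta\,O_P(\sqrt m)$. If $w>\theta m$, match the elements of $R^\circ\setminus R$ and $R\setminus R^\circ$ in increasing order. Matched indices differ by at least $w/2$. As $\ell$ is continuous and strictly increasing, $\Lambda(R)$ is then at least a positive multiple of $m$. Since $\theta$ is arbitrary and $\Lambda\ge0$, the displayed difference is at least $-o_P(\sqrt m)$. This proves the claim.

It remains to bound $\PP(\mathcal E')$. Condition on $(N',I)$. The labels are then independent, and those outside $N'$ are targets. The labels in $N'\cap J$ have target odds $\rho_e$, except for the $\nu=(\alpha\tau/c_e+o_P(1))m$ of them with $t_i\le t^*$, whose odds are $\rho_e(1+h/c_0)$.

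If these odds were also $\rho_e$, we would have the conditional law given $I$ of a template with null set $N'$. Under that law, $\mathcal E'$ has probability at most $\gamma$ by conditional validity. By the Neyman--Pearson lemma, $\PP(\mathcal E'\mid N',I)$ is therefore at most the power of the level-$\gamma$ binomial test between the two odds, based on $\nu$ trials. Since
\[
(h/c_0)\sqrt{\nu c_e(1-c_e)}\to x/\omega(c_e)
\]
in probability, this power tends to $\Phi(x/\omega(c_e)-z)$. Take expectations and let $x\downarrow y$. \qed

\end{document}
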